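# A SHORT PROOF OF THE ARGYROS–GONZÁLEZ SEMILOCAL CONVERGENCE THEOREM FOR NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and González proved a semilocal convergence theorem for Newton's method in Banach spaces. It assumes that the second derivative is bounded by two continuous non-decreasing functions of the distance to the starting point, and that an associated scalar criterion holds. We prove this theorem, with its error bounds and its uniqueness criterion, under the same hypotheses and by a single induction. The only results quoted are the mean value inequality and the Neumann series.

2010 *Mathematics Subject Classification*: 65J15, 47J25, 49M15.

*Key words and phrases*: Newton's method, Banach space, semilocal convergence, majorizing sequence, mean value inequality.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be twice Fréchet-differentiable. We consider the equation

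$$F(x)=0 \tag{1.1}$$

and Newton's method (NM) for solving it:

$$x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\qquad n\ge0,\quad x_0\in\mathcal D. \tag{1.2}$$

A semilocal theorem for (NM) does not presuppose a solution. It derives one, together with the convergence of (1.2), from bounds on $F$ and its derivatives near $x_0$.

The basic result of this kind is Kantorovich's theorem [7], in which $F''$ is bounded by a constant or majorized by a scalar function. Short proofs of its various forms were given by Ortega [10], Ferreira and Svaiter [5, 6], Argyros and Ren [2], and Lecerf and Saadé [8]. Ezquerro, González and Hernández [4] constructed majorizing sequences from a non-decreasing bound on $F''$.

Argyros and González [1] use two continuous non-decreasing functions $\omega_0,\omega:[0,\infty)\to[0,\infty)$ such that

$$\begin{aligned}
\|[F'(x_0)]^{-1}F''(x_0+\theta(x-x_0))\|&\le\omega_0(\theta\|x-x_0\|),\\
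\|[F'(x_0)]^{-1}F''(x+\theta(y-x))\|&\le\omega(\|x-x_0\|+\theta\|y-x\|)
\end{aligned}$$

for $x,y\in\mathcal D$ and $\theta\in[0,1]$. Taking $\theta=1$ in the first line and $\theta=0$ in the second gives

$$\|[F'(x_0)]^{-1}F''(x)\|\le\min\{\omega_0(\|x-x_0\|),\,\omega(\|x-x_0\|)\},\qquad x\in\mathcal D. \tag{1.3}$$

Conversely, (1.3) implies both lines by monotonicity. Their main result [1, Theorem 3.1] gives convergence, error bounds and a uniqueness criterion under (1.3) and the scalar conditions recalled in Section 2, provided that $\mathcal D$ contains a suitable ball.

We give a shorter proof of that result, including everything it needs about the majorizing sequence $\{t_n\}$. The proof is one induction on the chain

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n\le\alpha^n\eta .$$

At each step the middle term is multiplied by a number $q\le\alpha$, and the left term by at most $q$. Summing the chain gives convergence and the error bounds. Uniqueness takes one more inequality.

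The ingredients are not new. The estimates for one Newton step go back to Kantorovich [7], and comparison with a monotone scalar recurrence is due to Rheinboldt and Ortega [10–12]. The geometric comparison sequence, the numbers $f_n$ below and the use of their limit come from [1]. Our contribution is an argument that dispenses with the other constructions of [1] and needs no scalar majorant function. Remarks 3.3 and 4.2 make the comparison precise. The local results of [1] and its Theorem 3.3 are not considered.

We write $\overline U(x,r)$ for the closed ball with centre $x$ and radius $r$, and use two textbook facts.

* **Mean value inequality** [3, (8.5.1)]. If $u$ is a differentiable map from $[0,1]$ to a Banach space and $\|u'(\theta)\|\le g(\theta)$ with $g$ continuous, then $\|u(1)-u(0)\|\le\int_0^1g(\theta)\,d\theta$.
* **Neumann series.** If $T$ is a bounded operator on a Banach space and $\|T-I\|\le c<1$, then $T$ is invertible and $\|T^{-1}\|\le1/(1-c)$.

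Section 2 reduces the scalar conditions to one inequality. Section 3 contains the theorem and its proof. Section 4, which the proof does not use, treats a special case and the relation to the classical criterion.

## 2. Majorizing sequences for (NM)

Let $\eta\ge0$, and let $\omega_0,\omega:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing. For $t,d\ge0$ put

$$W(t)=\int_0^t\omega_0(s)\,ds,\qquad A(t,d)=d\int_0^1(1-\theta)\,\omega(t+\theta d)\,d\theta .$$

Both functions are non-negative and non-decreasing in each variable, and $W$ is convex with $W(0)=0$. The sequence [1, (2.1)] and its increments are given by

$$t_0=0,\quad d_0=\eta,\qquad t_{n+1}=t_n+d_n,\qquad d_{n+1}=\frac{A(t_n,d_n)}{1-W(t_{n+1})}\,d_n. \tag{2.1}$$

We stop the recursion if a denominator fails to be positive, and let $t^\star$ be the supremum of the $t_n$ produced. Under the hypotheses of Theorem 3.1 it will turn out that the recursion never stops and $t^\star=\lim t_n<\infty$.

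For $\alpha\in(0,1)$ put

$$t^{\star\star}=\frac{\eta}{1-\alpha},\qquad s_n=\sum_{k=0}^{n-1}\alpha^k\eta=(1-\alpha^n)t^{\star\star},\qquad f_n=A(s_n,\alpha^n\eta)-\alpha\bigl(1-W(s_{n+1})\bigr).$$

In the notation of [1], $f_n$ is $f_n(\alpha)$ and $f_{n+1}-f_n$ is $g_n(\alpha)$. The hypotheses of the next lemma are therefore conditions (2.5)–(2.9) of that paper.

**LEMMA 2.1.** *Suppose that $\alpha\in(0,1)$ satisfies*

$$0\le\frac{A(0,\eta)}{1-W(\eta)}\le\alpha \tag{2.2}$$

*and one of the conditions*

(I) $\;f_1\le f_2\le\cdots$ *and* $W(t^{\star\star})\le1$,

(II) $\;0\ge f_1\ge f_2\ge\cdots$.

*Then, whenever $n\ge0$, $0\le t\le s_n$ and $0\le d\le\alpha^n\eta$,*

$$W(t+d)<1\qquad\text{and}\qquad\frac{A(t,d)}{1-W(t+d)}\le\alpha. \tag{2.3}$$

*Proof.* Since $0\le A(s_n,\alpha^n\eta)\le\alpha^n\eta\,\omega(t^{\star\star})$, we have $f_n\to\alpha(W(t^{\star\star})-1)$. The sequence $\{f_n\}_{n\ge1}$ either increases to a non-positive limit or decreases from a non-positive term. In both cases its terms and its limit are non-positive. Thus $W(t^{\star\star})\le1$, and convexity gives

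$$W(t+d)\le W(s_{n+1})\le(1-\alpha^{n+1})W(t^{\star\star})<1 .$$

In particular $W(\eta)<1$, so (2.2) gives $f_0\le0$ as well. Hence, for every $n\ge0$,

$$A(t,d)\le A(s_n,\alpha^n\eta)\le\alpha\bigl(1-W(s_{n+1})\bigr)\le\alpha\bigl(1-W(t+d)\bigr).\qquad\blacksquare$$

## 3. Semilocal convergence for (NM)

**THEOREM 3.1** (Argyros and González [1]). *Let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be twice Fréchet-differentiable on the convex set $\mathcal D$. Let $\eta,\omega_0,\omega,\alpha$ be as in Section 2 and satisfy the hypotheses of Lemma 2.1. Suppose that $x_0\in\mathcal D$, that $F'(x_0)$ has a bounded inverse, that (1.3) holds, and that*

$$\|[F'(x_0)]^{-1}F(x_0)\|\le\eta,\qquad\overline U(x_0,t^\star)\subseteq\mathcal D .$$

*Then (2.1) and (NM) are defined for all $n$, and $t_n\uparrow t^\star\in[\eta,t^{\star\star}]$. The iterates $x_n$ lie in $\overline U(x_0,t^\star)$ and converge to a solution $x^\star\in\overline U(x_0,t^\star)$ of (1.1). For all $n\ge0$,*

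$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n\le\alpha^n\eta, \tag{3.1}$$

$$\|x^\star-x_n\|\le t^\star-t_n\le\frac{\alpha^n\eta}{1-\alpha}. \tag{3.2}$$

*If in addition $R\ge t^\star$ satisfies*

$$\kappa:=\int_0^1W\bigl((1-\theta)t^\star+\theta R\bigr)\,d\theta<1, \tag{3.3}$$

*then (1.1) has no other solution in $\mathcal D\cap\overline U(x_0,R)$.*

*Proof.* Replacing $F$ by $x\mapsto[F'(x_0)]^{-1}F(x_0+x)$ only translates the zeros and the Newton iterates. So we may assume that $x_0=0$ and $F'(0)=I$. By (1.3), the mean value inequality for $\theta\mapsto F'(\theta x)$ gives

$$\|F'(x)-I\|\le\int_0^1\omega_0(\theta\|x\|)\,\|x\|\,d\theta=W(\|x\|),\qquad x\in\mathcal D. \tag{3.4}$$

*The induction.* Write $h_k=x_{k+1}-x_k$. Suppose that $h_k$ and $d_k$ are defined and satisfy $\|h_k\|\le d_k\le\alpha^k\eta$ for $k\le n$, as is the case for $n=0$. Summing, we get $\|x_k\|\le t_k\le s_k$ for $k\le n+1$. Thus $x_{n+1}\in\overline U(0,t^\star)\subseteq\mathcal D$, and by (2.3),

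$$W(t_{n+1})<1,\qquad q:=\frac{A(t_n,d_n)}{1-W(t_{n+1})}\le\alpha .$$

By (1.2), the curve $u(\theta)=F(x_n+\theta h_n)+(1-\theta)F'(x_n+\theta h_n)h_n$ runs from $u(0)=0$ to $u(1)=F(x_{n+1})$. By (1.3),

$$\|u'(\theta)\|=(1-\theta)\|F''(x_n+\theta h_n)(h_n,h_n)\|\le(1-\theta)\,\omega(t_n+\theta d_n)\,d_n\|h_n\|,$$

so the mean value inequality yields

$$\|F(x_{n+1})\|\le A(t_n,d_n)\|h_n\|=\bigl(1-W(t_{n+1})\bigr)\,q\,\|h_n\|. \tag{3.5}$$

By (3.4) and the Neumann series, $F'(x_{n+1})$ has an inverse of norm at most $1/(1-W(t_{n+1}))$. Hence $h_{n+1}$ and $d_{n+1}$ are defined, and

$$\|h_{n+1}\|\le q\|h_n\|\le q\,d_n=d_{n+1}\le\alpha^{n+1}\eta. \tag{3.6}$$

This proves (3.1).

*Convergence.* By (3.1), $t^\star=\sum_kd_k\in[\eta,t^{\star\star}]$, and $\sum_kh_k$ converges absolutely to a point $x^\star\in\overline U(0,t^\star)$. Summing (3.1) from $n$ onwards gives (3.2). By (3.5), $\|F(x_{n+1})\|\le\|h_n\|\to0$, so $F(x^\star)=0$ by continuity.

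*Uniqueness.* Let $y\in\mathcal D$ satisfy $\|y\|\le R$ and $F(y)=0$. Put $z_\theta=(1-\theta)x^\star+\theta y$. The curve $\theta\mapsto z_\theta-F(z_\theta)$ runs from $x^\star$ to $y$. By (3.4), its derivative $(I-F'(z_\theta))(y-x^\star)$ has norm at most $W((1-\theta)t^\star+\theta R)\,\|y-x^\star\|$. The mean value inequality gives $\|y-x^\star\|\le\kappa\|y-x^\star\|$, so $y=x^\star$. $\blacksquare$

**REMARK 3.2.** (a) Since $W(r)=\int_0^1\omega_0(\theta r)\,r\,d\theta$, condition (3.3) is exactly [1, (3.7)]. Thus Theorem 3.1 contains every assertion of [1, Theorem 3.1]. The inclusion $\overline U(x_0,R)\subseteq\mathcal D$ assumed there is not needed.

(b) The inclusion $\overline U(x_0,t^\star)\subseteq\mathcal D$ holds whenever $\overline U(x_0,t^{\star\star})\subseteq\mathcal D$. Indeed, $t^\star$ does not depend on $F$, and the theorem applied to $F(x)=x$ on $\mathbb R$ with $x_0=0$ gives $t^\star\le t^{\star\star}$.

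(c) By (3.6), each Newton step is at most $\alpha$ times as long as the preceding one. Hence we also have the a posteriori bound $\|x^\star-x_n\|\le\|x_{n+1}-x_n\|/(1-\alpha)$. See Miel [9] for bounds of this type.

**REMARK 3.3.** The only earlier proof of Theorem 3.1 known to us is the one in [1]. The following parts of it have been removed.

(a) It runs one induction for $\{t_n\}$ and a second for $\{x_n\}$, with a separate estimate for the first step. Here one number $q$ advances both sequences, and cases (I) and (II) are handled together.

(b) Its second induction also carries a chain of nested balls, and the bound on $\|x^\star-x_n\|$ is referred to the literature. Here we sum a series.

(c) For uniqueness it forms an averaged derivative, estimates it by a double integral of $F''$, and inverts it. Here (3.4) is reused for $x\mapsto x-F(x)$, the map of the modified Newton method [7], and nothing is inverted.

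(d) It integrates $F''$, which is not assumed continuous. Here only continuous real functions are integrated. The curve $u$ that allows this is the usual auxiliary function from the proof of Taylor's theorem.

In addition, the positivity of the denominators in (2.1), left implicit in [1], is proved here.

## 4. A special case and the classical criterion

**EXAMPLE 4.1.** Let $\omega_0=\omega\equiv L>0$ and $\alpha=1/2$. Then $W(t)=Lt$, $A(t,d)=Ld/2$, and $f_n=L\eta-1/2$ for every $n$. So the hypotheses of Lemma 2.1 hold under Kantorovich's condition $2L\eta\le1$. Condition (3.3) becomes $R<2/L-t^\star$.

Now let $2L\eta=1$, $F(x)=\frac L2(x-2\eta)^2$ on $\mathbb R$, and $x_0=0$. Then $x_{n+1}-x_n=2^{-n}\eta$, so equality holds throughout (3.1) and (3.2). Also $W(t^\star)=1$, so the denominators in (2.1) tend to zero. The proof in Section 3 covers this critical case without separate treatment.

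**REMARK 4.2.** The proofs in [5, 6, 10] start from a scalar majorant function that has a zero. Such a function exists under the hypotheses of Theorem 3.1 too. Let

$$\varphi(t)=\eta-t+\int_0^t(t-s)\min\{\omega_0(s),\omega(s)\}\,ds,\qquad e_n=\bigl(1-W(t_n)\bigr)d_n .$$

Since $\varphi'\le W-1$ and $\varphi''\le\omega$, Taylor's formula and (2.1) give

$$\varphi(t_{n+1})\le\varphi(t_n)-e_n+A(t_n,d_n)d_n=\varphi(t_n)-e_n+e_{n+1}.$$

As $\varphi(0)=e_0=\eta$, we obtain $\varphi(t_n)\le e_n\to0$. Hence $\varphi$ has a zero in $[0,t^\star]$. This is the classical majorant criterion (see [4, 7] and [1, (2.29)]) for the bound $\min\{\omega_0,\omega\}$.

A proof of Theorem 3.1 along that route would be longer. After controlling $\{t_n\}$ and finding the zero of $\varphi$, one would have to analyse Newton's method for $\varphi$, transfer the result to $F$, and compare the two scalar sequences to recover (3.1). The transfer alone requires the estimates corresponding to (3.4) and (3.5). That route does give further information, such as the quadratic rates in [5, 6], which Theorem 3.1 does not assert.
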